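# How large must the discounts be? Load balancing in mobile networks with bounded price incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bilevel model of Akian, Bouhtou, Eytard and Gaubert, discounts can induce any traffic compatible with the mobility of the customers. On $n$ space-time slots, however, they may have to be $n-1$ times the amount which compensates any customer for a move. We ask what can be achieved when the discounts are capped. The capped problem is NP-hard. Nevertheless, the cap needed to come within $\varepsilon$ per request of the uncapped optimum is governed by a one-dimensional dynamical system: the iteration of the Legendre transform of the congestion cost. We construct a tariff from this iteration by one minimum cost flow computation. For identical slots which can be perfectly balanced, the worst-case cap is an escape time of the iteration, up to a factor $1+o(1)$ for superlinear costs and a factor $2$ for the other convex costs. It has order $\log n$ for the peak load, $\log\log n$ for the variance and $\log^* n$ for the entropy. With an integer cap $D$, the best relative variance which can be guaranteed has order $n^{1/(2^{D+1}-1)}$.

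## 1 Introduction

A mobile operator can relieve its network by offering discounts at the times and places where the load is low. In [1], Akian, Bouhtou, Eytard and Gaubert model this by a bilevel program. They show that every traffic which the customers are able to produce is their response to some discounts. With one contract and one application, the optimal traffic and its discounts can then be computed in polynomial time.

The discounts in [1] are unbounded, whereas an actual discount cannot exceed the price of the service. This matters because incentives accumulate. To empty a first slot, one makes a second slot cheaper. To make room there, one makes a third slot cheaper still, and so on. We therefore ask: *how large must the discounts be if the operator accepts a small loss?*

Restricted incentives have been studied mostly in routing games. In [6], Fleischer bounds the tolls which enforce an optimal flow exactly. Bonifaci, Salek and Schäfer [3] and Ferguson, Brown and Marden [5] estimate the efficiency of tolls or subsidies bounded in terms of the latencies. There, the users bear the congestion cost themselves, whereas the preferences in [1] are unrelated to it. In [10], Loiseau et al. study a rebate with a fixed budget, for a peak and an off-peak period.

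Two classical arguments can be adapted to our question. Marginal cost pricing [11] gives a cap of order $1/\varepsilon$ for a loss $\varepsilon$ per request, when marginal costs are bounded. The expansion argument behind short augmenting paths, as in Hopcroft and Karp [7] and Brodal and Fagerberg [4], gives a cap of order $\log n$ to respect capacities with some headroom. We recover both in Corollary 1 and claim no novelty for these two orders of magnitude.

Here, we show that they are extreme cases of one construction. We cut the marginal costs into tiers, each threshold being obtained from the previous one by the Legendre transform of the cost. The discount of a slot falls by one unit per tier. This applies to arbitrary populations and convex costs (Theorem 1).

Conversely, the same thresholds yield populations on which no tariff does much better. For identical slots which can be perfectly balanced, this determines the worst-case cap asymptotically or within a factor $2$, according to the growth of the cost (Theorem 2). For the variance, the classical bound $O(1/\varepsilon+\log n)$ becomes about $2\pi/\sqrt\varepsilon+\log_2\log_2 n$, and both orders are necessary (Theorem 3).

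We know of no earlier result of this form. Prices designed from the conjugate of a cost appear in online allocation, where they solve a differential equation, see Huang and Kim [8]. Double logarithms produced by repeated squaring are familiar from Azar et al. [2].

Section 2 introduces the capped model, and Section 3 constructs the tariff. Section 4 proves the lower bounds, and Section 5 treats the variance. Section 6 considers unbalanced populations and several contracts.

## 2 A bilevel model with bounded discounts

We follow [1, §3], with one contract and one application until Section 6. A *slot* is a pair (time, cell), and the slots are numbered $i\in[n]$. Customer $k\in[K]$ makes $R_k$ requests, in distinct slots of a set $E_k$. We denote by $F_k$ the set of corresponding vectors of $\{0,1\}^n$, and we put $Q=\sum_kR_k$ and $e=(1,\dots,1)$. Any family of sets $E_k$ can occur, for instance with one cell and $n$ time steps.

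The preferences $\rho_k(i)$ are expressed in money. We choose the unit so that
$$|\rho_k(i)-\rho_k(j)|\le 1\qquad\text{for all }k\text{ and all }i,j\in E_k. \tag{1}$$
Thus, one unit compensates any customer for moving one request. Given discounts $y$, each customer solves the following problem.

**Problem 1 (Low-level, customers).** Maximize $\langle\rho_k+y,u_k\rangle$ over $u_k\in F_k$.

A vector $u_k\in F_k$ is a solution, or a *response* to $y$, if and only if
$$\rho_k(i)+y_i\ge\rho_k(j)+y_j\qquad\text{for all }i,j\in E_k\text{ with }u_k(i)=1,\ u_k(j)=0. \tag{2}$$

**Definition 1.** A traffic $N$ is *$D$-feasible* if $N=\sum_ku_k$, where the $u_k$ are responses to some $y\in[0,D]^n$.

As in [1], ties are thus resolved in favor of the operator. We work with costs, the opposites of the concave satisfactions of [1]. Slot $i$ has a capacity $C_i\in\{1,2,\dots,\infty\}$ and a convex cost $g_i$ on $\mathbb N$, finite up to $C_i$ and equal to $+\infty$ beyond. We set $G(N)=\sum_ig_i(N_i)$.

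**Problem 2 (High-level, with a cap).** Minimize $G(N)$ over the $D$-feasible vectors $N$.

Large caps give back the problem of [1], but small ones change its complexity.

**Proposition 1.** *Every vector of $\sum_kF_k$ is $(n-1)$-feasible.*

*Proof.* By [1, §3.2], every such vector is a sum of responses to some $y\in\mathbb R^n$. Suppose that two consecutive values of $y$ differ by more than $1$. By (1), no inequality (2) has $i$ below this gap and $j$ above it. Hence, by (1) again, (2) is preserved if we lower all the coordinates above the gap until the gap equals $1$. We do this for all gaps, and translate $y$ so that its minimum is $0$. ∎

**Proposition 2.** *Problem 2 is NP-hard, even with $D=1$, linear costs and two time steps.*

*Proof.* Given a graph on $[v]$, take slots $1,\dots,2v$ in distinct cells, the odd ones at the first time step and the even ones at the second. Let $g_i(m)=-im$. All customers have one request. A vertex $a$ gives a customer with slots $2a-1,2a$ and preferences $1,0$. An edge $a<a'$ gives $v+1$ customers who are indifferent between $2a$ and $2a'-1$.

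At $y=0$, everyone can take his odd slot. Let $G_0$ be the resulting cost. Moving the customer of vertex $a$ saves $1$ and requires $(y_{2a-1},y_{2a})=(0,1)$. If this is done at both ends of an edge, all the customers of the edge move, and the cost exceeds $G_0$.

Conversely, given an independent set, use $(0,1)$ on its vertices and $(1,0)$ on the others. Then no edge customer has to move. So the optimal cost is $G_0$ minus the independence number. ∎

Most of our lower bounds use the following populations. Fix an integer $\ell\ge1$ and a partition of $[n]$ into nonempty *layers* $V_0,\dots,V_H$. Each slot is the *home* of $\ell$ customers with one request, who have preference $0$ for it. For $q<H$, a customer with home in $V_q$ may also use any slot of $V_{q+1}$, with preference $1$.

We call this a *layered population*. It satisfies $\ell e\in\sum_kF_k$. A layer *spills* if none of its customers stays home.

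**Lemma 1.** *Consider responses to $y\ge0$ in which none of $V_r,\dots,V_{H-1}$ spills. Then $\max_{V_r}y\ge H-r$.*

*Proof.* If a customer of $V_q$ stays home, then $\max_{V_q}y\ge1+\max_{V_{q+1}}y$. ∎

*Example 1.* If the layers are singletons, the flat traffic $\ell e$ requires that everyone stays home. So the cap $n-1$ of Proposition 1 cannot be lowered.

## 3 A tier approach for the capped model

### 3.1 Ladders of marginal costs

We fix $\varepsilon>0$ and a minimizer $x$ of $G$ over $\sum_kF_k$, assumed to have finite cost. This is the traffic computed in [1].

The marginal costs are $c_i(m)=g_i(m)-g_i(m-1)$, with $c_i(0)=-\infty$ and $c_i(m)=+\infty$ for $m>C_i$. The Legendre transform $g_i^*(\mu)=\sup_{m\in\mathbb N}(\mu m-g_i(m))$ is nondecreasing. For $m\le C_i$ and $\mu\in\mathbb R$, we have
$$g_i(m)+g_i^*(\mu)\ge m\mu,\quad\text{with equality if }c_i(m)\le\mu\le c_i(m+1). \tag{3}$$
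We denote by $\Lambda_i(\mu)=g_i(x_i)+g_i^*(\mu)-x_i\mu\ge0$ the gap in this inequality at $m=x_i$.

**Definition 2.** A *ladder* is a nondecreasing unbounded real sequence $(t_q)_{q\ge0}$ such that $t_0\le\min_ic_i(1)$ and
$$x_i\,t_{q+1}\le g_i(x_i)+g_i^*(t_q)+\varepsilon x_i\qquad\text{for all }i,q. \tag{4}$$
The *tier* of $z\in[-\infty,+\infty]$ is $\tau(z)=\#\{q\ge1\mid t_q<z\}$.

Condition (4) reads $x_i(t_{q+1}-t_q-\varepsilon)\le\Lambda_i(t_q)$. Steps of length $\varepsilon$ are always allowed, and they correspond to marginal cost pricing. Far from the marginal costs of the optimum, the steps may be much longer.

We now replace each marginal cost by its tier. A parameter $\theta\in(0,1)$ serves to break ties.

**Problem 3 (Tier problem).** Minimize
$$\sum_i\sum_{m=1}^{N_i}\tau(c_i(m))-\theta\sum_k\langle\rho_k,u_k\rangle$$
over $u_k\in F_k$, where $N=\sum_ku_k$ satisfies $N_i\le C_i$ for all $i$.

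**Lemma 2.** *Problem 3 has a solution, and there is $p\in\mathbb R^n$ such that its vectors $u_k$ are responses to $-p/\theta$ and*
$$0\le\tau(c_i(N_i))\le p_i\le\tau(c_i(N_i+1))\qquad\text{for all }i. \tag{5}$$

*Proof.* This is a minimum cost flow problem. Customer $k$ supplies $R_k$ units and has a unit arc of cost $-\theta\rho_k(i)$ to each $i\in E_k$. Slot $i$ has unit arcs to a sink, with costs $\tau(c_i(m))$ for $1\le m\le\min(C_i,Q+1)$. The vector $x$ provides a feasible flow.

Take an integral optimal flow, and optimal node potentials vanishing at the sink [12, Ch. 12]. Complementary slackness gives all the assertions, except $p_i\ge0$ when $N_i=0$. In that case, we replace $p_i$ by $\max(p_i,0)$, which only makes an unused slot less attractive. ∎

### 3.2 Tier theorem

The next lemma compares the solution of Problem 3 with $x$, request by request.

**Lemma 3.** *Let $N$ and $p$ be as in Lemma 2, put $\mu_i=\max(c_i(N_i),t_{\lceil p_i\rceil})$, and let $s$ be a slot at which $\mu_s$ is largest. Then*
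$$G(N)-G(x)+\Lambda_s(\mu_s)\le\varepsilon Q .$$

*Proof.* The lower bound on $p_i$ in (5) gives $c_i(N_i)\le t_{\lfloor p_i\rfloor+1}$. The upper bound gives $t_{\lceil p_i\rceil}\le c_i(N_i+1)$; when $p_i=0$, this follows from the condition on $t_0$. Hence
$$c_i(N_i)\le\mu_i\le c_i(N_i+1),\qquad t_{\lceil p_i\rceil}\le\mu_i\le t_{\lfloor p_i\rfloor+1}. \tag{6}$$

Write $x=\sum_kv_k$ with $v_k\in F_k$. For each $k$, pair the slots of $u_k$ bijectively with those of $v_k$, every common slot being paired with itself. If $i$ is paired with $j$, then (1) and (2) give $p_i\le p_j+\theta<p_j+1$. So $\lfloor p_i\rfloor\le\lceil p_j\rceil$, and (6) gives $\mu_i\le t_{\lceil p_j\rceil+1}$. When $j=s$, we use $\mu_i\le\mu_s$ instead.

We sum over all pairs, and apply (4) and the monotonicity of $g_j^*$:
$$\sum_iN_i\mu_i\le x_s\mu_s+\sum_{j\ne s}x_jt_{\lceil p_j\rceil+1}\le x_s\mu_s+\sum_{j\ne s}\bigl(g_j(x_j)+g_j^*(\mu_j)\bigr)+\varepsilon Q .$$
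By (3) and (6), the left-hand side equals $G(N)+\sum_ig_i^*(\mu_i)$, and all these terms are finite. Cancelling the $g_j^*(\mu_j)$ for $j\neq s$ gives the result. ∎

**Theorem 1 (Tiers).** *Let $(t_q)$ be a ladder, and let $D\in\mathbb N$ satisfy one of the following conditions:*

*(a) $c_i(m)\le t_{D+1}$ for all $i$ and all $m\ge1$;*

*(b) $\Lambda_i(\mu)>\varepsilon Q$ for all $i$ and all $\mu\ge t_{D+1}$.*

*Then there is a $D$-feasible traffic $N$ with $G(N)\le G(x)+\varepsilon Q$.*

*Proof.* Take $N$ and $p$ from Lemma 2. The bound on the cost follows from Lemma 3.

Under (a), all marginal costs have tier at most $D$, so $p\le De$ by (5). Under (b), Lemma 3 and $G(N)\ge G(x)$ give $\mu_s<t_{D+1}$. Then $t_{\lceil p_i\rceil}<t_{D+1}$ for all $i$, and again $p\le De$. So the $u_k$ are responses to $(De-p)/\theta\in[0,D/\theta]^n$.

For a given family $(u_k)$, the least cap under which (2) can be satisfied is the value of a linear program. There are finitely many families. We choose $\theta$ beforehand so close to $1$ that none of these values lies in $(D,D/\theta]$. ∎

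If the preferences are multiples of $1/W$, with $W$ an integer, so are these values, because (2) is a system of difference constraints. One may then take $1/\theta=1+1/((D+1)W)$. Given the tiers, the tariff is obtained by one minimum cost flow computation and one shortest path computation.

The two simplest ladders give the classical estimates.

**Corollary 1.** *Suppose that all finite marginal costs lie in $[a,b]$, with $\Gamma=b-a>0$.*

1. *If there are no capacities, then for every $D\in\mathbb N$, some $D$-feasible traffic costs at most $G(x)+\Gamma Q/(D+1)$.*
2. *If $(1+\eta)x_i\le C_i<\infty$ for all $i$, with $\eta>0$, then a cost at most $G(x)+\varepsilon Q$ is achieved with the cap*
$$D=\Bigl\lceil\frac{\Gamma}{\varepsilon}\Bigr\rceil+\Bigl\lceil\frac{\log(1+Q/\min_iC_i)}{\log(1+\eta)}\Bigr\rceil .$$

*Proof.* For the first assertion, use (a) with $\varepsilon=\Gamma/(D+1)$ and $t_q=a+q\varepsilon$.

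For the second, note that $\Lambda_i(\mu)\ge(C_i-x_i)(\mu-b)$. So $t_0=a$ and $t_{q+1}=t_q+\varepsilon+\eta(t_q-b)^+$ define a ladder. Write $D=q_0+j$ for the two terms of $D$. Then $t_{q_0}\ge b$, and so $t_{D+1}-b\ge\varepsilon((1+\eta)^{j+1}-1)/\eta$. Since $C_i-x_i\ge\eta C_i/(1+\eta)$, every $\mu\ge t_{D+1}$ satisfies
$$\Lambda_i(\mu)>\varepsilon C_i((1+\eta)^j-1)\ge\varepsilon Q,$$
which is (b). ∎

*Example 2.* The constant in the first assertion is exact. Let $g_i(m)=\Gamma(m-\ell)^+$. Take layers $V_0,\dots,V_D$ of size $h$ and a last layer of size $1$. Under the cap $D$, some layer spills, by Lemma 1. The subsequent layers then carry $\ell h$ requests in excess. The loss per request is at least $\Gamma h/((D+1)h+1)$, which tends to $\Gamma/(D+1)$ as $h\to\infty$.

## 4 The cap as an escape time

We now suppose that all slots have the same cost $g$, and that the population is *balanceable*, meaning that $\ell e\in\sum_kF_k$ for a given integer $\ell\ge1$. Then $Q=n\ell$.

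Adding an affine function to $g$ does not change the problem, so we assume that $g(\ell)=0=\min g$. We also assume that $g(\ell+1)<\infty$. Otherwise, only the flat traffic is admissible, and the answer is $n-1$ by Example 1.

**Definition 3.** We denote by $D_n$ the infimum of the caps $D$ such that every balanceable population on $n$ slots has a $D$-feasible traffic with $G(N)\le\varepsilon Q$.

The fastest ladder is the orbit
$$t_0=c(1),\qquad t_{q+1}=\Phi(t_q),\qquad\text{where }\ \Phi(\mu)=\varepsilon+g^*(\mu)/\ell .$$
Thus, $\tau(z)$ counts the iterates which have not yet reached the level $z$.

Let $b=\sup_mc(m)\in[0,+\infty]$. We have $\Phi(\mu)\ge\mu+\varepsilon$, and $\Phi$ is finite and continuous on $(-\infty,b)$. If $b<\infty$, we only use the orbit until it reaches $[b,+\infty]$.

### 4.1 From orbits to populations

The first construction determines the sizes of the layers by following two orbits at once.

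**Lemma 4.** *Let $\eta>0$, and let $\nu_0<\dots<\nu_H<\mu_0<\dots<\mu_H$ be real numbers such that $\nu_{q+1}\ge\Phi(\nu_q)+\eta$ and $\mu_{q+1}\ge\Phi(\mu_q)+\eta$ for $q<H$. Then $D_n\ge H$ for all $n>(\mu_H-\nu_0)/\eta$.*

*Proof.* Put
$$s_q=\frac1n\Bigl\lceil n\,\frac{\mu_0-\nu_q}{\mu_q-\nu_q}\Bigr\rceil .$$
Then $1=s_0\ge\dots\ge s_H>0$ and $\mu_0\le s_q\mu_q+(1-s_q)\nu_q<\mu_0+\eta$. Using these bounds at $q$ and $q+1$, we obtain
$$s_q\mu_q+(1-s_q)\nu_q>s_{q+1}\Phi(\mu_q)+(1-s_{q+1})\Phi(\nu_q). \tag{7}$$
Since $\Phi(\mu)>\mu$, this excludes $s_{q+1}=s_q$. So there is a layered population with $|V_q\cup\dots\cup V_H|=ns_q$ for all $q$.

Under a cap smaller than $H$, some layer $V_q$ spills. Then the $ns_{q+1}$ slots of $V_{q+1}\cup\dots\cup V_H$ carry exactly $Qs_q$ requests. We apply (3) with $\mu_q$ on these slots and with $\nu_q$ on the others:
$$G(N)\ge Q\bigl(s_q\mu_q+(1-s_q)\nu_q\bigr)-n\bigl(s_{q+1}g^*(\mu_q)+(1-s_{q+1})g^*(\nu_q)\bigr).$$
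As $ng^*=Q(\Phi-\varepsilon)$, inequality (7) gives $G(N)>\varepsilon Q$. ∎

When $b=\infty$, one orbit suffices, and we can even bound the total amount paid by the operator. Constants in $O(\cdot)$ depend on $g,\ell,\varepsilon$ only. Taking $m=\ell+1$ in (3), we get
$$g^*(\mu)-\ell\mu\ge\mu-g(\ell+1). \tag{8}$$
Hence $t_{q+1}\ge(1+\frac1{2\ell})t_q>0$ for all large $q$.

**Lemma 5.** *Suppose that $b=\infty$. For large $n$, there is a balanceable population on which every $y\ge0$ inducing a traffic $N$ with $G(N)\le\varepsilon Q$ satisfies*
$$\langle y,N\rangle/Q\ge\tau(n)-O(\log\tau(n)).$$

*Proof.* Let $J=\tau(n)$, so that $t_J<n$ and $J\to\infty$. Let $h$ be an index beyond which the orbit is positive and grows geometrically. For $h\le q\le J$, take a layer $V_q$ of size
$$n_q=\lceil(1+\varepsilon)(J+1-q)\,n/t_q\rceil .$$
These layers use $O(Jn/t_h)$ slots. We can therefore choose $h=O(\log J)$ so that they use at most $n/J$ slots. The remaining slots form the first layer, $V_{h-1}$.

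Let $h\le q<J$. If $V_{q+1}$ carries at least $m$ requests, then (3) and $g\ge0$ give
$$G(N)\ge mt_q-n_{q+1}g^*(t_q)\ge mt_q-\ell n_{q+1}t_{q+1}. \tag{9}$$
If $V_q$ spills, we can take $m=\ell n_q$. But
$$n_qt_q-n_{q+1}t_{q+1}>(1+\varepsilon)n-t_{q+1}>\varepsilon n,$$
so the cost would exceed $\varepsilon Q$.

By Lemma 1, some slot of $V_h$ thus has a discount of at least $J-h$. Every customer of $V_{h-1}$ can use this slot with preference $1$. So the slot which he chooses also has a discount of at least $J-h$. These customers make at least $(1-1/J)Q$ requests. ∎

### 4.2 Escape time theorem

**Theorem 2 (Escape time).**

1. *If $b<\infty$, then $D_n\le\tau(b)$ for all $n$, and $D_n\ge\lceil\tau(b)/2\rceil$ for all large $n$.*
2. *If $b=\infty$, then*
$$\tau(n)-O(\log\tau(n))\le D_n\le\tau(n)+O(1).$$
*The same estimates hold if the cap is imposed only on the average discount per request.*

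*Proof.* Suppose that $b<\infty$, and let $D=\tau(b)$. The sequence $t_0,\dots,t_D,b,b+\varepsilon,b+2\varepsilon,\dots$ is a ladder satisfying (a). This gives the upper bound.

For the lower bound, we may assume that $H=\lceil D/2\rceil\ge1$. Then $t_{2H-1}<b$. Generate the two sequences of Lemma 4 by iterating $\Phi+\eta$, from $\nu_0=t_0$ and from $\mu_0=\nu_H+\eta$. As $\eta\to0$, continuity gives $\mu_{H-1}\to t_{2H-1}$. So all the terms, including $\mu_H$, are finite for small $\eta$, and the lemma applies.

Suppose that $b=\infty$. The orbit is a ladder. By (8), condition (b) holds as soon as $t_{D+1}>\varepsilon\ell n+g(\ell+1)$. Since $t_{\tau(n)+1}\ge n$ and the growth is at least geometric, this happens for some $D=\tau(n)+O(1)$. The lower bound is Lemma 5. Both bounds apply to the average discount, which never exceeds the cap. ∎

*Example 3.* For the usual measures of imbalance, normalized by an affine term, Theorem 2 gives the following equivalents. Here, $\log^*$ is the iterated logarithm.

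| Cost $g(m)$ | $\Phi(\mu)$ as $\mu\to\infty$ | Equivalent of $D_n$ |
|---|---|---|
| any cost with a finite capacity $C>\ell$ | $(C/\ell)\mu+O(1)$ | $\log n/\log(C/\ell)$ |
| $\exp m$ | $\Theta(\mu\log\mu)$ | $\log n/\log\log n$ |
| $m^\alpha$, $\alpha>1$ | $\Theta(\mu^{\alpha/(\alpha-1)})$ | $\log\log n/\log\frac{\alpha}{\alpha-1}$ |
| $m\log m$ | $\Theta(\exp\mu)$ | $\log^*n$ |

A customer of a layered population has many available slots, whereas a day has few time steps. For the last two lines of the table, this makes no difference.

**Proposition 3.** *Suppose that $b=\infty$ and that $g$ has polynomial growth. Then $D_n\sim\tau(n)$ remains true for networks with two time steps and $n/2$ cells.*

*Proof.* There is $\beta>1$ such that $\Phi(\mu)\ge\mu^\beta$ for large $\mu$, so $\log t_q$ grows at least geometrically. Let $J=\tau(n)$, $h=\lceil\sqrt J\rceil$ and $W_q=(1+\varepsilon)n(4J)^{J-q}$. For $h\le q\le J$, take a layer $V_q$ whose size $n_q$ is the power of two in $[W_q/t_q,2W_q/t_q)$. Then $n_{q+1}$ divides $n_q$, and $\sum_qn_q=o(n)$.

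Place the layers alternately at the two time steps. For $q<J$, give each slot of $V_q$ a parent in $V_{q+1}$, all these parents having equally many children. The $\ell$ customers of a slot may use it with preference $0$, or use its parent with preference $1$. Every slot without a parent has $\ell$ customers who cannot move.

Under a cap smaller than $J-h$, every path from $V_h$ to $V_J$ contains a slot all of whose customers leave. The path starting from a uniform slot of $V_h$ is uniform in each layer. So, in some $V_q$, a fraction at least $1/J$ of the customers leave. By (9),
$$G(N)\ge\ell\,(n_qt_q/J-n_{q+1}t_{q+1})>2\ell W_{q+1}>\varepsilon Q .$$
The upper bound is that of Theorem 2. ∎

## 5 A particular case: the variance

Let $g(m)=(m-\ell)^2/\ell$. Then $G(N)/Q=\frac1n\sum_i(N_i/\ell-1)^2$ is the *relative variance* of the load. In this case, we obtain estimates which are uniform in all the parameters.

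Completing the square gives
$$\mu+\frac{\mu^2}4-\frac1{4\ell^2}\le\frac{g^*(\mu)}{\ell}\le\mu+\frac{\mu^2}4\qquad\text{for }\mu\ge-2. \tag{10}$$
The substitution $t_q=4z_q-2$ turns the recursion $t_0=-2$, $t_{q+1}=t_q+t_q^2/4+4\delta$ into
$$z_0=0,\qquad z_{q+1}=z_q^2+\tfrac14+\delta .$$
For $\delta>0$, this is the critical orbit of a quadratic map to the right of the cusp of the Mandelbrot set. Let $\mathcal M(\delta)$ be the first $q$ such that $z_q>2$. Klebanoff [9] proved that $\sqrt\delta\,\mathcal M(\delta)\to\pi$ as $\delta\to0^+$.

**Theorem 3.** *Let $n\ge2$.*

1. *Let $D\in\mathbb N$ and $\lambda=n^{1/(2^{D+1}-1)}$. Every balanceable population has a $D$-feasible traffic of relative variance at most $8\lambda$. For some balanceable population, every $D$-feasible traffic has relative variance at least $\lambda/8-1$.*
2. *If $1/(4\ell^2)<\varepsilon\le1$, then*
$$\Bigl\lfloor\frac12\,\mathcal M\Bigl(\frac\varepsilon4+\frac9{4n}\Bigr)\Bigr\rfloor-1\le D_n\le\mathcal M\Bigl(\frac\varepsilon4-\frac1{16\ell^2}\Bigr)+\log_2\log_2n .$$

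*In particular, if $\varepsilon\to0$ while $n\varepsilon\to\infty$ and $\ell^2\varepsilon\to\infty$, then*
$$\frac{\pi-o(1)}{\sqrt\varepsilon}\le D_n\le\frac{2\pi+o(1)}{\sqrt\varepsilon}+\log_2\log_2n .$$

*Proof.* We begin with the upper bounds. Take $4\delta=\varepsilon-1/(4\ell^2)$. By (10) and $c(1)\ge-2$, the sequence $4z_q-2$ is a ladder. Moreover, $\Lambda_i(\mu)\ge\ell(\mu^2-1)/4$ for $\mu\ge-2$. Since $4z-2\ge3z$ for $z\ge2$, condition (b) holds whenever
$$z_{D+1}\ge2\qquad\text{and}\qquad9z_{D+1}^2>4\varepsilon n+1. \tag{11}$$

For $\varepsilon=8\lambda$, we have $z_1\ge2\lambda$. So $z_{D+1}^2\ge(2\lambda)^{2^{D+1}}\ge4\lambda n$, and (11) holds. For $\varepsilon\le1$, take $D+1=\mathcal M(\delta)+\lceil\log_2\log_2n\rceil$. Then $z_{D+1}\ge n$, and (11) holds again.

For the first lower bound, we may assume that $\lambda\ge8$. Take layers of sizes $n_q=\lceil n\lambda^{1-2^q}\rceil\le2n\lambda^{1-2^q}$ for $1\le q\le D+1$. The remaining $n_0\ge n/2$ slots form $V_0$. Under the cap $D$, some $V_q$ spills. By the Cauchy–Schwarz inequality on $V_{q+1}$, the relative variance is at least
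$$\frac{n_q^2}{n\,n_{q+1}}-1\ge\frac\lambda8-1 .$$

For the second, take $\eta=9/n$, $4\delta=\varepsilon+\eta$ and $H=\lfloor\mathcal M(\delta)/2\rfloor-1$, which we may assume positive. The first $2H+2$ numbers $4z_q-2$ lie in $[-2,6]$. By (10), their two halves satisfy the hypotheses of Lemma 4, and $n>8/\eta$. ∎

So the caps $0,1,2,3$ guarantee relative variances of order $n$, $n^{1/3}$, $n^{1/7}$ and $n^{1/15}$, and no tariff guarantees a smaller order.

## 6 The general model

Theorem 1 does not require a balanceable population, but the improvement from $1/\varepsilon$ to $1/\sqrt\varepsilon$ needs some hypothesis. When the optimal loads may take many values, Corollary 1 is optimal within a factor $2$, however smooth the cost is.

**Proposition 4.** *Let $\gamma$ be convex and continuously differentiable on $[0,\infty)$, the range of $\gamma'$ having finite length $\Gamma>0$. Let $D\in\mathbb N$ and $\varepsilon<\Gamma/(2(D+1))$. For all large $M$, there is a population on slots of cost $M\gamma(m/M)$ for which every $D$-feasible traffic exceeds the optimal cost by more than $\varepsilon Q$.*

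*Proof.* Fix $0<\Gamma'<\Gamma$ and an integer $w\ge1$, and put $H=(D+1)(w+1)$. For large $M$, there are positive integers $m_0,\dots,m_H$ such that $\gamma'(m_{q+1}/M)-\gamma'(m_q/M)\ge\Gamma'/H$ for $q<H$. Let $P$ be a common multiple of these integers.

Layer $q$ has $P/m_q$ slots and $P$ customers with one request. These customers may use any slot of a layer $q+d$, $d\ge0$, with preference $r(d)$, where
$$r(0)=0,\qquad r(d+1)-r(d)=\frac{2(w-d)^+}{w(w+1)} .$$
Thus $0\le r\le1$.

Consider responses to $y\in[0,D]^n$. Let $U_q\in[0,D+1]$ be the utility of the customers of layer $q$, and let $d_q$ be their smallest displacement. A customer of layer $q-1$ can imitate any of them, so
$$U_{q-1}\ge U_q+\frac{2(w-d_q)}{w(w+1)} .$$
Summing over $1\le q\le H$ gives $\sum_{q}d_q\ge Hw/2$.

We compare with the traffic in which each slot of layer $q$ has load $m_q$, which belongs to $\sum_kF_k$. By convexity, the cost is higher by at least $P\sum_qd_q\Gamma'/H\ge P\Gamma'w/2$. Since $Q=P(H+1)$, the result follows by taking $w$ large and $\Gamma'$ close to $\Gamma$. ∎

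We finally consider several contracts and applications. As in [1, §6], assume that the times at which a customer may use different applications are disjoint. Each class, that is, each pair (application, contract), then has its own discounts and its own instances of Problem 1. The next result applies to each class, with its part of any desired traffic as the target.

**Corollary 2.** *Let $x\in\sum_kF_k$ and $D\in\mathbb N$. There is a $D$-feasible $N$ with $\|N-x\|_1\le2Q/(D+1)$. If $\ell=\min_ix_i\ge1$, the upper bounds of Theorem 3 hold for the quantity $\frac1Q\sum_i(N_i-x_i)^2/x_i$, with $n$ replaced by $Q/\ell$.*

*Proof.* For the first assertion, apply Corollary 1 to $g_i(m)=|m-x_i|$. For the second, take $g_i(m)=(m-x_i)^2/x_i$. Each function $g_i^*/x_i$ satisfies (10), so the same ladder can be used. Moreover, $\Lambda_i(\mu)\ge\ell(\mu^2-1)/4$ for $\mu\ge1$. Hence (11), with $Q/\ell$ in place of $n$, implies (b). ∎

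## 7 Conclusion

Exact load balancing may require discounts proportional to the size of the network. Approximate balancing requires only an escape time of the Legendre transform of the cost, and this cap is achieved by solving one flow problem.

A factor $2$ remains between our bounds when marginal costs are bounded. Example 2 shows that the upper bound can be attained, but for the variance we have not closed the gap between $\pi$ and $2\pi$. It also remains to determine how well Problem 2 can be approximated on a given population, relative to its own capped optimum.
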